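\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A sharp reverse hypercontractive inequality for seven strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-12mm}

\begin{abstract}
Take $k\ge2$ Boolean strings whose bits, independently in each coordinate, are copies of one uniform bit with probability $\lambda\in(0,1)$, and are independent and uniform otherwise. We prove that they satisfy reverse hypercontractivity for the whole Gaussian range of exponents if and only if $\lambda\ge\frac{k^2-9k+12}{2(k^2-3k+3)}$. This holds for every $\lambda$ exactly when $k\le7$. The question comes from an $\arctanh$ inequality of Marwaha~\cite{Mar23}, which implies the case $k\le4$.
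\end{abstract}
\vspace{4mm}

Fix $k\ge2$ and $\lambda\in(0,1)$. Call random strings $X_1,\dots,X_k\in\{\pm1\}^d$ \emph{$\lambda$-correlated} if, independently in each coordinate, their $k$ bits are copies of one uniform bit with probability $\lambda$, and are independent uniform bits otherwise. The bits in one coordinate have correlation matrix $C:=(1-\lambda)I+\lambda\mathbf{1}\mathbf{1}^{\top}$. Write $\|f\|_p:=(\E f^p)^{1/p}$ under the uniform measure, and $\|f\|_0:=\exp\E\ln f$. For real exponents $p_1,\dots,p_k$, let $P:=\diag(p_1,\dots,p_k)$ and consider the statement
\begin{equation}\label{eq:R}
\E\prod_{i\in[k]}f_i(X_i)\ \ge\ \prod_{i\in[k]}\|f_i\|_{p_i}
\qquad\text{for all $d\ge1$ and all $f_1,\dots,f_k:\{\pm1\}^d\to(0,\infty)$.}
\end{equation}
For Gaussians with correlation matrix $C$, the corresponding inequality holds exactly when $P\preceq C$, and the opposite one exactly when $P\succeq C$ (Chen, Dafnis and Paouris~\cite{CDP15}). The condition $P\preceq C$ is also necessary for \eqref{eq:R}. We determine when it is sufficient.

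\begin{theorem}\label{thm:main}
Statement \eqref{eq:R} holds for every $P\preceq C$ if and only if
\[
\lambda\ \ge\ \Lambda(k):=\frac{k^2-9k+12}{2(k^2-3k+3)}\,.
\]
If $\lambda<\Lambda(k)$, it fails already for $p_1=\dots=p_k=1-\lambda$. In particular, it holds for all $\lambda\in(0,1)$ and all $P\preceq C$ exactly when $k\le7$.
\end{theorem}

The case $k=2$ is Borell's reverse hypercontractive inequality~\cite{Bor82}, in the two-function form of~\cite{MORSS06}. Lower bounds for general product spaces and for more functions appear in~\cite{MOS13,HHM18}, and for the sphere in~\cite{Sphere26}. We know of no earlier determination of the sharp exponents in \eqref{eq:R} for $k\ge3$.

Here is how the question arises. One coordinate of the strings is one hyperedge in the broadcasting model of Gu and Polyanskiy~\cite{GP23}. For $k=4$ they conjectured an inequality that is averaged over signs. Marwaha~\cite{Mar23} proved it for each choice of signs separately, and one can ask what this stronger statement says about the hyperedge. Throughout, let
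\[
\mu:=1-\lambda\,,\qquad \theta:=1-2\lambda\,.
\]
For a finite list $g$ of real numbers, with $s=\sum_jg_j$ and $E=\prod_j\cosh g_j$, define
\begin{equation}\label{eq:F}
F(g):=\frac12\ln\frac{\mu E+\lambda e^{s}}{\mu E+\lambda e^{-s}}=\lambda s\cdot r(s,E)\,,
\qquad\text{where}\qquad
r(s,E):=\frac12\int_{-1}^{1}\frac{du}{\lambda+\mu Ee^{-su}}\,.
\end{equation}
If $g$ has three entries and $t_j=\tanh g_j$, then $F(g)=\arctanh\frac{\lambda(t_1+t_2+t_3+t_1t_2t_3)}{1+\lambda(t_1t_2+t_2t_3+t_3t_1)}$, and \cite[Theorem~1]{Mar23} says that $r\le1$. We will see that the bound $r\le1$ on lists of length $k-1$ gives the Gaussian exponents in both directions. In the forward direction, four strings is the most that works for all $\lambda$.

\begin{proposition}\label{prop:forward}
Statement \eqref{eq:R} with $\le$ in place of $\ge$ holds for every $P\succeq C$ if and only if $\lambda\ge\frac{k-4}{2k-2}$.
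\end{proposition}

For equal exponents, the sufficiency in Proposition~\ref{prop:forward} also follows from H\"older's inequality and the hypercontractivity of the erasure channel, due to Nair and Wang~\cite{NW16}. We include the proposition for contrast. It shows that $r\le1$ is false when $k\ge5$ and $\lambda$ is small, so Theorem~\ref{thm:main} needs a different argument.

Let $p^*(k,\lambda)$ be the largest $p$ for which \eqref{eq:R} holds with $p_1=\dots=p_k=p$. By Theorem~\ref{thm:main}, it equals $1-\lambda$ when $\lambda\ge\Lambda(k)$ and is smaller otherwise. In all cases it is determined by a problem in two variables.

\begin{theorem}\label{thm:best}
Let $0<p\le1-\lambda$. Then $p\le p^*(k,\lambda)$ if and only if, for all $x,y\ge0$,
\begin{equation}\label{eq:two}
\mu\cosh x\,\cosh^{k-1}y+\lambda\cosh\big(x-(k-1)y\big)\ \ge\ \big(\cosh(px)\cosh^{k-1}(py)\big)^{1/p}\,.
\end{equation}
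If $\lambda\le\frac12$, then $p^*(k,\lambda)$ is nonincreasing in $k$ and tends to $1/(1-\log_2(1-\lambda))$ as $k\to\infty$.
\end{theorem}

Before the proofs we give two consequences. Both use the standard reduction to one coordinate. For $h\in\R^k$, write $H:=\sum_ih_i$ and
\[
\Psi(h):=\ln\Big(\mu\prod_{i\in[k]}\cosh h_i+\lambda\cosh H\Big)-\sum_{i\in[k]}\frac{\ln\cosh(p_ih_i)}{p_i}\,,
\]
where a term with $p_i=0$ is read as $0$.

\begin{fact}\label{fact:tensor}
Statement \eqref{eq:R} is equivalent to $\Psi\ge0$ on $\R^k$. Its forward version is equivalent to $\Psi\le0$.
\end{fact}
\begin{proof}
A positive function on $\{\pm1\}$ is a multiple of $\sigma\mapsto e^{h_i\sigma}$, which settles $d=1$. For larger $d$, condition on the last coordinate of every string and use induction. Then apply the case $d=1$ to the functions $\sigma\mapsto\|f_i(\cdot,\sigma)\|_{p_i}$. (This induction works for any joint law of one coordinate.)
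\end{proof}

Since $\Psi(h)=\frac12h^{\top}(C-P)h+O(|h|^4)$, this also shows that \eqref{eq:R} requires $P\preceq C$.

\begin{corollary}\label{cor:sets}
Let $0<p<1$. The bound $\Pr[X_i\in A_i\text{ for all }i]\ge\prod_i\alpha_i^{1/p}$ holds for all $d$ and all sets $A_i\subseteq\{\pm1\}^d$, with densities $\alpha_i$, if and only if $p\le p^*(k,\lambda)$. So for $k\le7$, any $k$ sets of density $\alpha$ are hit simultaneously with probability at least $\alpha^{k/(1-\lambda)}$, and this exponent is optimal.
\end{corollary}
\begin{proof}
If $p\le p^*$, apply \eqref{eq:R} to $1_{A_i}+\delta$ and let $\delta\downarrow0$. If $p>p^*$, choose $h$ with $\Psi(h)<0$ and put $m_i:=\tanh(ph_i)$. Let $A_i$ consist of the strings with exactly $\lfloor d(1+m_i)/2\rfloor$ plus signs. Stirling's formula gives $\ln\alpha_i=-d(ph_im_i-\ln\cosh ph_i)+O(\ln d)$. Markov's inequality bounds the probability by $e^{-d\sum_ih_im_i+O(1)}(\mu\prod_i\cosh h_i+\lambda\cosh H)^d$. Its ratio to $\prod_i\alpha_i^{1/p}$ is therefore at most $e^{d\Psi(h)+O(\ln d)}$, which tends to $0$. To get sets of equal density, use $A_i\times A_{i+1}\times\dots\times A_{i+k-1}$, with indices modulo $k$.
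\end{proof}

For the second consequence, take a finite linear hypertree $T$ with a parameter $\lambda_e\in(0,1)$ on each hyperedge $e$. In the broadcasting model on $T$, every vertex $v$ carries a string $X_v$. The strings on $e$ are $\lambda_e$-correlated, and the branches at a vertex are independent given its string. Let $C_T$ be the correlation matrix of one coordinate.

\begin{corollary}\label{cor:tree}
Suppose $\lambda_e\ge\Lambda(|e|)$ for all $e$, as is automatic when all $|e|\le7$. If the exponents $p_v$ are positive and $P\preceq C_T$, then $\E\prod_vf_v(X_v)\ge\prod_v\|f_v\|_{p_v}$ for all positive functions $f_v$.
\end{corollary}
\begin{proof}
We may take $d=1$. Let $\Gamma_T(m)$ be the least relative entropy, with respect to the broadcast law, of a law with mean vector $m$. Define $\Gamma_e$ for one hyperedge and $J$ for one uniform bit in the same way. The Legendre transform of $\Gamma_T$ is $\ln\E e^{\sum_vh_vX_v}$, and that of $J/p$ is $p^{-1}\ln\cosh ph$. By convex duality, the claim is equivalent to $\Gamma_T(m)\le\sum_vJ(m_v)/p_v$ for all $m$. We have
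\[
\Gamma_T(m)\le\sum_e\Gamma_e(m|_e)-\sum_v(\deg v-1)J(m_v)\,,\qquad
C_T^{-1}=\sum_eC_e^{-1}-\diag(\deg v-1)\,,
\]
where $C_e$ is the correlation matrix on $e$ and $C_e^{-1}$ is padded with zeros. The inequality comes from gluing the optimal laws on the hyperedges into a Markov field. The identity comes from the density of the Gaussian Markov field with blocks $C_e$, whose correlation matrix is also $C_T$.

A positive semidefinite matrix supported on a chordal graph is a sum of positive semidefinite matrices supported on its maximal cliques~\cite{AHMR88}. So $P^{-1}-C_T^{-1}=\sum_eM_e$, with $M_e\succeq0$ supported on $e\times e$. Two hyperedges share at most one vertex, so $D_e:=M_e+C_e^{-1}$ is diagonal. Also $D_e^{-1}\preceq C_e$ on $e$. Theorem~\ref{thm:main} and the same duality give $\Gamma_e(m|_e)\le\sum_{v\in e}(D_e)_{vv}J(m_v)$. Now sum over $e$ and use $\sum_eD_e=P^{-1}+\diag(\deg v-1)$.
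\end{proof}

\section{Proof of the main theorem}

We will show that a minimizer of $\Psi$ must be zero. For $h\in\R^k$, let $h_{-i}$ be the list with $h_i$ removed, and put
\[
r_i:=r\Big(H-h_i,\ \prod_{j\ne i}\cosh h_j\Big)\,,\qquad
w_i:=\frac{1-p_i}{\lambda}\,,\qquad
Q(z):=\frac{z^{\top}(C-P)z}{\lambda}=\sum_i(w_i-1)z_i^2+\Big(\sum_iz_i\Big)^2.
\]
Note that $r(s,E)$ is positive and even in $s$.

\begin{lemma}\label{lem:crit}
If all $p_i<1$, then $\Psi$ attains its minimum. If all $p_i>1$, then it attains its maximum. In either case the extremizer satisfies $(p_i-1)h_i=F(h_{-i})$ for every $i$, that is,
\begin{equation}\label{eq:crit}
w_ih_i=r_i(h_i-H)\,.
\end{equation}
Consequently,
\begin{equation}\label{eq:Q}
Q(h)=\sum_iw_ih_i^2\,(1-1/r_i)\,.
\end{equation}
\end{lemma}
\begin{proof}
As a function of $h_i$, the quantity $\mu\prod_j\cosh h_j+\lambda\cosh H$ is a multiple of $\cosh(h_i+F(h_{-i}))$. Thus $\partial_i\Psi=\tanh(h_i+F(h_{-i}))-\tanh(p_ih_i)$, which has the sign of $F(h_{-i})-(p_i-1)h_i$. So the unique best value of $h_i$, given the others, is $F(h_{-i})/(p_i-1)$. Since $|F(h_{-i})|\le\frac12\ln(1+2^{k-1}\lambda/\mu)$, optimizing the coordinates one after another moves any $h$ into a fixed compact box. Hence the extremum is attained. Finally, \eqref{eq:Q} follows from \eqref{eq:crit} and $Q(h)=\sum_iw_ih_i^2-\sum_ih_i(h_i-H)$.
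\end{proof}

Our estimates are in terms of $S(v):=\sinh(v)/v$, with $S(0):=1$.

\begin{fact}\label{fact:S}
The following hold for $v\ge0$.
\begin{itemize}
\item[(a)] The functions $t\mapsto\ln S(\sqrt t)$ and $t\mapsto\ln\cosh\sqrt t$ are increasing and concave on $[0,\infty)$, and vanish at $0$.
\item[(b)] $1+v^2/6\le S(v)\le\cosh v$, and $S(v)(1-v^2/6)\le1$.
\item[(c)] $(\ln S)'(v)\le\tanh v$.
\item[(d)] $v\coth v\ge1+v^2/8$ when $v\le4$.
\end{itemize}
\end{fact}
\begin{proof}
Part (a) follows from the product expansions of $\sinh$ and $\cosh$, and (b) from their power series. Part (c) is $\sinh2v\ge2v$. For (d), the function $(v\coth v-1)/v^2=\sum_{j\ge1}2/(v^2+\pi^2j^2)$ is decreasing and exceeds $3/16$ at $v=4$.
\end{proof}

The main lemma of~\cite{Mar23} says that $r(s,E)\le1$ when $E>S(s)$. We need two quantitative versions of it.

\begin{lemma}\label{lem:r}
Let $s\in\R$, $E\ge1$ and $r=r(s,E)$.
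\begin{itemize}
\item[(i)] If $\lambda\le\frac12$, then $1/r\ge\lambda+\mu E/S(s)+\lambda\mu\big(1-S(s)^{-2}\big)$.
\item[(ii)] If $r>1$, then $\lambda<\frac12$ and $r-1\le\mu\big(S(\sqrt\theta\,s)/E-1\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $b:=\mu E\ge\lambda$ and $S:=S(s)$. Pairing $u$ with $-u$ in \eqref{eq:F} gives $r=\int_0^1R(\cosh su)\,du$, where
\[
R(c):=\frac{\lambda+bc}{\lambda^2+b^2+2\lambda bc}=\frac1{2\lambda}-\frac{b^2-\lambda^2}{2\lambda(\lambda^2+b^2+2\lambda bc)}\,.
\]
This function is concave for $c\ge1$, and $\int_0^1\cosh(su)\,du=S$. By Jensen's inequality,
\[
\frac1r\ \ge\ \frac1{R(S)}=\lambda+\frac bS+\frac{\lambda b\,(S-1/S)}{\lambda+bS}\,.
\]
It remains to use $\lambda+bS\le ES$ in the last denominator.

(ii) Since $r(0,E)\le1$, we may assume $s>0$. Let $\kappa:=\lambda r\in(\lambda,1)$. The identity $e^{2\kappa s}=\frac{\mu E+\lambda e^s}{\mu E+\lambda e^{-s}}$ rearranges to $\mu E\sinh(\kappa s)=\lambda\sinh((1-\kappa)s)$. Therefore
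\[
\frac{S((1-\kappa)s)}{E\,S(\kappa s)}=\frac{\kappa\mu}{\lambda(1-\kappa)}=1+\frac{r-1}{1-\kappa}\ \ge\ 1+\frac{r-1}{\mu}\,.
\]
The left side thus exceeds $1$, which forces $\lambda<\kappa<\frac12$. By Fact~\ref{fact:S}(a), $\ln S(\sqrt t)$ is subadditive. As $(1-\kappa)^2=\kappa^2+(1-2\kappa)$, we get $S((1-\kappa)s)/S(\kappa s)\le S(\sqrt{1-2\kappa}\,s)\le S(\sqrt\theta\,s)$.
\end{proof}

The next lemma controls the ratio in part (ii). Its case $N=3$ is Lin's inequality between the logarithmic mean and the power mean of order $1/3$~\cite{Lin74}.

\begin{lemma}\label{lem:lin}
Let $g\in\R^n$, $s=\sum_jg_j$ and $E=\prod_j\cosh g_j$. Let $0<\tau\le1$, and suppose that $N:=n\tau$ equals $3$ or lies in $[6,\frac{13}2]$. Then
\[
S(\sqrt\tau\,s)/E\ \le\ 1+\frac{s^2}{6}\Big(\tau-\frac3n\Big)\,.
\]
\end{lemma}
\begin{proof}
Assume $s>0$, and let $v:=s/(n\sqrt\tau)$ and $t:=\tanh v$. Convexity of $\ln\cosh$ and Fact~\ref{fact:S}(a) give $E\ge\cosh^n(\sqrt\tau\,v)\ge\cosh^Nv$. Also $\sqrt\tau\,s=Nv$ and $s^2(\tau-3/n)=N(N-3)v^2$. So it is enough to prove
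\[
\varphi(t):=\frac{(1+t)^N-(1-t)^N}{2N}=\frac{\sinh Nv}{N\cosh^Nv}\ \le\ v+\frac{N(N-3)}6v^3\,.
\]
We have $v\ge t+t^3/3$, and hence $v^3\ge t^3+t^5$. If $N=3$, then $\varphi(t)=t+t^3/3$ and we are done. If $6\le N\le\frac{13}2$, then on $[0,1]$,
\[
\varphi^{(5)}\le(N-1)(N-2)(N-3)(N-4)\,2^{N-6}<360\,.
\]
Taylor's theorem gives $\varphi(t)\le t+\frac{(N-1)(N-2)}6t^3+3t^5$. This suffices, because $\frac{(N-1)(N-2)}6=\frac13+\frac{N(N-3)}6$ and $\frac{N(N-3)}6\ge3$.
\end{proof}

We now find the shape of a nonzero solution of \eqref{eq:crit}. The equations are invariant under $h\mapsto-h$, so we can assume $H\ge0$.

\begin{lemma}\label{lem:shape}
Let $\lambda\le\frac12$. Suppose all $w_i>0$, and $w_iw_j>1$ whenever $i\ne j$. If $h\ne0$ solves \eqref{eq:crit} and $H\ge0$, then exactly one coordinate of $h$ is positive.
\end{lemma}
\begin{proof}
At least one coordinate is positive. Suppose $h_i,h_j>0$ with $i\ne j$. By \eqref{eq:crit}, $0<h_i-H\le h_i$ and $w_i\le r_i$. Let $\rho_i:=\cosh h_j/S(h_i)$ and $\rho_j:=\cosh h_i/S(h_j)$, so that $\rho_i\rho_j\ge1$. Lemma~\ref{lem:r}(i) gives $1/r_i\ge\lambda+\mu\rho_i\ge\rho_i^{\mu}$. The same bounds hold for $j$. Hence $w_iw_j\le r_ir_j\le1$, a contradiction.
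\end{proof}

At such a point, $r$ can exceed $1$ at the positive coordinate. The key step is to show that the deficits at the other coordinates outweigh this excess. Define
\[
\theta_n:=\frac{3(2n-1)}{n^2-n+1}\,,
\]
so that $\lambda\ge\Lambda(k)$ is the same as $\theta\le\theta_{k-1}$. We have $\theta_n>1$ for $1\le n\le6$, and $\theta_n<1$ for $n\ge7$.

\begin{lemma}\label{lem:key}
Let $n\ge1$ and $0<\theta\le\theta_n$. Let $H,y_1,\dots,y_n\ge0$ with $y:=\sum_jy_j>0$, and put $u_j:=y_j/y$. Define
\[
\varepsilon:=r\Big(y,\ \prod_l\cosh y_l\Big)-1\,,\qquad
\xi_j:=r\Big(H+y_j,\ \cosh(y+H)\prod_{l\ne j}\cosh y_l\Big)^{-1}-1\,.
\]
Then $\xi_j\ge\max(\varepsilon,0)$ for every $j$, and $\varepsilon\le\sum_ju_j^2\xi_j$.
\end{lemma}
\begin{proof}
Appending zeros to the list $(y_j)$ changes nothing, so assume $n\ge6$. Let $\tau:=\min(1,\theta_n)\ge\theta$. Then $n\tau=6$ if $n=6$, and $n\tau=6+\frac{3(n-2)}{n^2-n+1}\le\frac{13}2$ if $n\ge7$. Put
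\[
a_j:=S(y)/\cosh y_j\,,\qquad b_j:=\cosh y/S(y_j)\,.
\]
By Fact~\ref{fact:S}(b), $b_j\ge\max(a_j,1)$. By Fact~\ref{fact:S}(c), $\cosh(y+H)/S(y_j+H)$ is nondecreasing in $H$. So Lemma~\ref{lem:r}(i) gives
\begin{equation}\label{eq:xi}
\frac{\xi_j}{\mu}\ \ge\ b_j\prod_{l\ne j}\cosh y_l-1+\lambda\big(1-S(y_j)^{-2}\big)\ \ge\ b_j-1\ \ge\ 0\,.
\end{equation}
If $\varepsilon\le0$, both claims follow. Assume $\varepsilon>0$. Lemma~\ref{lem:r}(ii) gives $\varepsilon\le\mu(a_j-1)\le\xi_j$ for every $j$, which is the first claim. There are two cases for the second.

\medskip\noindent\emph{Some $u_j$ is at least $\frac12$.}
It is enough to show $b_j-1\ge4(a_j-1)$, since then $u_j^2\xi_j\ge\mu(a_j-1)\ge\varepsilon$. Let $K:=y\coth y=\cosh y/S(y)$. Then $b_j\ge Ka_j$, so we need $(4-K)a_j\le3$. This is clear if $K\ge4$. Otherwise $y<4$, and Fact~\ref{fact:S}(d) gives $4-K\le3(1-y^2/24)$. Since $a_j\le S(y)/\cosh(y/2)=S(y/2)$, Fact~\ref{fact:S}(b) finishes this case.

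\medskip\noindent\emph{Every $u_j$ is less than $\frac12$.}
We use $\cosh y=1+\frac{y^2}2S(y/2)^2$, the bound $S(y_j)\le S(y/2)$, and Fact~\ref{fact:S}(b). They give
\[
b_j\ \ge\ 1-\frac{y_j^2}6+\frac{y^2}2+\frac{y^4}{48}\,,\qquad
1-S(y_j)^{-2}\ \ge\ 1-\frac1{1+y_j^2/3}\ \ge\ \frac{y_j^2}3-\frac{y_j^4}9\,.
\]
Also $b_j\prod_{l\ne j}\cosh y_l\ge b_j+\frac12\sum_{l\ne j}y_l^2$, and $y^4/48\ge\lambda y_j^4/9$. Let $q_2:=\sum_ju_j^2$ and $q_4:=\sum_ju_j^4$. Substituting into \eqref{eq:xi},
\[
\frac{\xi_j}{\mu}\ \ge\ \frac{y^2}2+\frac12\sum_{l\ne j}y_l^2-\frac{\theta y_j^2}6
\ \ge\ \frac{y^2}6\Big(3+3q_2-(3+\tau)u_j^2\Big)\,.
\]
Let $m:=1/n\le\frac16$. Lemmas~\ref{lem:r}(ii) and~\ref{lem:lin} give $\varepsilon\le\mu y^2(\tau-3m)/6$. It therefore remains to check that
\begin{equation}\label{eq:poly}
3q_2+3q_2^2-(3+\tau)q_4\ \ge\ \tau-3m\,.
\end{equation}
Write $u^4=m^4+4m^3(u-m)+(u-m)^2(u^2+2mu+3m^2)$. The last factor is at most $\frac12$ when $0\le u\le\frac12$. Summing over $u=u_j$ gives $q_4\le m^3+\frac12(q_2-m)$. Since $q_2\ge m$ and $\tau\le1$, the left side of \eqref{eq:poly} is at least $3m+3m^2-(3+\tau)m^3$. Finally,
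\[
3m+3m^2-(3+\tau)m^3-(\tau-3m)=(1+m^3)(\theta_n-\tau)\ \ge\ 0\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n:=k-1$. Suppose first that $\lambda\ge\Lambda(k)$, that is, $\theta\le\theta_n$. By continuity in the exponents we may assume $P\prec C$. Then $Q$ is positive definite, and its principal minors give $w_i>0$ and $w_iw_j>1$ for $i\ne j$. Let $h$ minimize $\Psi$. As $\Psi(0)=0$, it is enough to rule out $h\ne0$.

If $\lambda\ge\frac12$, then all $r_i\le1$ by Lemma~\ref{lem:r}(ii). So $Q(h)\le0$ by \eqref{eq:Q}, and $h=0$.

Now let $\lambda<\frac12$ and suppose $h\ne0$. Index the coordinates by $0,\dots,n$. By Lemma~\ref{lem:shape} we may write $h=(y+H,-y_1,\dots,-y_n)$, where $H,y_j\ge0$ and $y=\sum_jy_j$. Equation \eqref{eq:crit} at $i=0$ reads $w_0(y+H)=r_0y$, so $y>0$. In the notation of Lemma~\ref{lem:key}, the equations \eqref{eq:crit} become
\begin{equation}\label{eq:sys}
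1+\varepsilon=w_0\Big(1+\frac Hy\Big)\,,\qquad
\frac Hy=u_j\big(w_j(1+\xi_j)-1\big)\quad\text{for }j\in[n]\,.
\end{equation}
We claim that $\varepsilon>\sum_ju_j^2\xi_j$, which contradicts that lemma.
\begin{itemize}
\item Suppose $w_0\ge1$. For each $j$ with $u_j>0$, \eqref{eq:sys} gives
\[
1+\varepsilon=w_0(1-u_j)+w_0w_ju_j(1+\xi_j)>1+u_j\xi_j\,.
\]
Multiply by $u_j$ and sum over $j$ to get the claim.

\item Suppose $w_0<1$. Then $w_j>1$ for all $j\in[n]$. Let $A:=\sum_j(w_j-1)u_j^2$. From $Q(1/w_0,-u_1,\dots,-u_n)>0$ we get $1/w_0<1+A$. The first equation in \eqref{eq:sys} then gives $1+H/y<(1+\varepsilon)(1+A)$. Multiplying the second by $u_j$ and summing gives $H/y=A+\sum_ju_j^2w_j\xi_j$. Hence $\sum_ju_j^2w_j\xi_j<\varepsilon(1+A)$, that is,
\[
\varepsilon-\sum_ju_j^2\xi_j\ >\ \sum_ju_j^2(w_j-1)(\xi_j-\varepsilon)\,.
\]
The right side is nonnegative by Lemma~\ref{lem:key}.
\end{itemize}

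Conversely, suppose $\theta>\theta_n$. Take all $p_i=\mu$, so that $P\preceq C$, and let $h=(n\delta,-\delta,\dots,-\delta)$. Then $H=0$. Use $\ln\cosh v=v^2/2-v^4/12+O(v^6)$ and $\ln(\mu e^D+\lambda)=\mu D+\lambda\mu D^2/2+O(D^3)$ to obtain
\[
\Psi(h)=\frac{\lambda\mu}{24}\Big(3\Big(\sum_ih_i^2\Big)^2-(3+\theta)\sum_ih_i^4\Big)+O(\delta^6)
=\frac{\lambda\mu}{24}\,n(n^3+1)(\theta_n-\theta)\,\delta^4+O(\delta^6)\,.
\]
This is negative for small $\delta>0$.
\end{proof}

\section{Proofs of the remaining statements}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
With $n:=k-1$, the condition on $\lambda$ reads $n\theta\le3$. Suppose it holds. Then all $r_i\le1$, by Lemma~\ref{lem:r}(ii) and Lemma~\ref{lem:lin} with $N=3$ (append zeros if $n<3$). We may assume $P\succ C$, so $Q$ is negative definite and all $w_i<0$. At a maximizer of $\Psi$, \eqref{eq:Q} gives $Q(h)\ge0$. Hence $h=0$, and $\Psi\le0$.

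If $n\theta>3$, take all $p_i=1+n\lambda$, so that $P\succeq C$. Expanding as before gives
\[
\Psi(\delta,\dots,\delta)=\frac{\lambda\mu}{24}\,kn^2(n\theta-3)\,\delta^4+O(\delta^6)\,,
\]
which is positive for small $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Inequality \eqref{eq:two} says that $\Psi(x,-y,\dots,-y)\ge0$, so it is necessary. For sufficiency, Theorem~\ref{thm:main} lets us assume $\lambda<\frac12$. The right side of \eqref{eq:two} is nondecreasing in $p$, so by continuity we may also assume $p<\mu$. Then all $w_i>1$. By Lemma~\ref{lem:shape}, a nonzero minimizer of $\Psi$ has the form $(x,-y_1,\dots,-y_{k-1})$ up to sign and order, with $y_j\ge0$ and $x\ge\sum_jy_j$. We show that the $y_j$ are all equal.

Fix $i\ne j$, and let $g$ be the minimizer with $-y_i$ and $-y_j$ removed. Its sum $s$ lies in $[0,x]$, so $E:=\prod_l\cosh g_l\ge\cosh s$. Put $G(v):=F(g,v)$. Lemma~\ref{lem:crit} gives $(1-p)y_i=G(-y_j)$ and $(1-p)y_j=G(-y_i)$. With $\beta_\pm:=1+2\lambda e^{\pm s}/(\mu E)$,
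\[
G(v)=\frac12\ln\frac{\beta_+e^{v}+e^{-v}}{e^{v}+\beta_-e^{-v}}\,,\qquad
G'(v)=\frac{\tanh(v+\frac12\ln\beta_+)-\tanh(v-\frac12\ln\beta_-)}2\,.
\]
Thus $0\le G'\le\tanh(\frac14\ln(\beta_+\beta_-))$. Since $E\ge\cosh s$, we have $\beta_+\beta_-\le(1+2\lambda/\mu)^2=\big(\frac{1+\lambda}{1-\lambda}\big)^2$, and so $G'\le\lambda$. It follows that $(1-p)|y_i-y_j|\le\lambda|y_i-y_j|$. As $1-p>\lambda$, this forces $y_i=y_j$.

Now let $\lambda\le\frac12$ and $q:=1-\log_2\mu\in(1,2]$. Taking $f_k=1$ shows that $p^*$ is nonincreasing in $k$. For $v>0$, the function $c\mapsto\ln\sinh(cv)$ is concave. Interpolating between $c=1$ and $c=2$ gives $\sinh(qv)\ge(2\cosh v)^{q-1}\sinh v$, which integrates to $2\cosh(qv)+2^q-2\ge(2\cosh v)^q$. Since $\mu=2^{1-q}$, this says $\mu\cosh x+\lambda\ge\cosh^q(x/q)$ for all $x$. Moreover $\mu ab+\lambda\ge(\mu a+\lambda)(\mu b+\lambda)$ whenever $a,b\ge1$. Hence
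\[
\mu\prod_i\cosh h_i+\lambda\cosh H\ \ge\ \prod_i(\mu\cosh h_i+\lambda)\ \ge\ \prod_i\cosh^q(h_i/q)\,,
\]
and $p^*(k,\lambda)\ge1/q$ for every $k$. For the opposite bound, let $p:=\lim_kp^*(k,\lambda)$. Put $y=x/(k-1)$ in \eqref{eq:two} and let $k\to\infty$ to get $\mu\cosh x+\lambda\ge\cosh^{1/p}(px)$. Letting $x\to\infty$ gives $\mu/2\ge2^{-1/p}$, that is, $p\le1/q$.
\end{proof}

\begin{thebibliography}{MORSS06}
\small
\bibitem[AHMR88]{AHMR88} J.~Agler, J.~W. Helton, S.~McCullough, and L.~Rodman. Positive semidefinite matrices with a given sparsity pattern. \emph{Linear Algebra and its Applications} 107, 1988.

\bibitem[Bor82]{Bor82} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift} 180, 1982.

\bibitem[CDP15]{CDP15} W.-K. Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 2015. arXiv:1306.2410.

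\bibitem[GP23]{GP23} Y.~Gu and Y.~Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. In \emph{Conference on Learning Theory}, 2023.

\bibitem[HHM18]{HHM18} J.~H\k{a}z{\l}a, T.~Holenstein, and E.~Mossel. Product space models of correlation: between noise stability and additive combinatorics. \emph{Discrete Analysis}, 2018.

\bibitem[Lin74]{Lin74} T.-P. Lin. The power mean and the logarithmic mean. \emph{American Mathematical Monthly} 81, 1974.

\bibitem[Mar23]{Mar23} K.~Marwaha. A useful inequality of inverse hyperbolic tangent. arXiv preprint, May 2023.

\bibitem[MORSS06]{MORSS06} E.~Mossel, R.~O'Donnell, O.~Regev, J.~Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel Journal of Mathematics} 154, 2006.

\bibitem[MOS13]{MOS13} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis} 23, 2013. arXiv:1108.1210.

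\bibitem[MRH26]{Sphere26} Multivariate reverse hypercontractivity on the sphere and robust hardness of promise CSPs. arXiv:2612.25490, 2026.

\bibitem[NW16]{NW16} C.~Nair and Y.~N. Wang. Evaluating hypercontractivity parameters using information measures. In \emph{IEEE International Symposium on Information Theory}, 2016.
\end{thebibliography}

\end{document}
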